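# Nonparametric estimation of aggregated tail risk measures beyond the local sample range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel estimators of regression risk measures need many exceedances in each window, and smaller levels are usually reached through a Pareto-type model. We determine what can be learnt without such a model about the risk averaged over $m$ independent covariate cells, each holding $N$ independent losses, at a level $\beta\le 1/N$. The losses are only required to satisfy a bound on one averaged tail moment of higher order.

For Conditional Tail Moments, the minimax error is of order $\min\{1,(\beta N\min(N,\log m))^{-1/2}\}$. As $\beta\to0$, a nonconstant continuous tail risk measure, dominated by a smaller power of the bounded moment, can be estimated uniformly consistently if and only if this quantity tends to zero.

Further out, there is a transition at each return period $Nm^{1/r}$, $r=1,2,\dots$ Between two transitions, and for cells that differ only at levels of order $\beta$ or smaller, the shortest honest confidence interval converges to the range of a moment problem of order $r$. For $r=1$ and Pareto cells, a tail distortion risk measure whose distortion is at most linear at the origin has a consistent honest upper bound if and only if it is coherent. The best bound on the average Value-at-Risk is then the average Conditional Tail Expectation.

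## 1 Tail risk measures

Consider a loss $Y\ge0$ with survival function $\bar F$, and a small level $\beta$. Our risk measures are functions of the rescaled tail $S=\bar F/\beta$. The Value-at-Risk and the Conditional Tail Moment of order $a>0$ are
$$
\mathrm{VaR}(S)=\int_0^\infty \mathbb I\{S(z)>1\}\,dz,\qquad \mathrm{CTM}_a(S)=\int_0^\infty\min(S(z),1)\,d(z^a).
$$
For a continuous loss, $\mathrm{CTM}_a=\mathbb E(Y^a\mid Y>\mathrm{VaR})$. El Methni, Gardes and Girard [2014] introduced this moment as a common building block for the Conditional Tail Expectation, the Conditional Value-at-Risk and the Conditional Tail Variance:
$$
\mathrm{CTE}=\mathrm{CTM}_1,\qquad \mathrm{CVaR}_\lambda=\lambda\mathrm{VaR}+(1-\lambda)\mathrm{CTE},\qquad \mathrm{CTV}=\mathrm{CTM}_2-\mathrm{CTM}_1^2 .
$$
We also consider the tail distortion risk measures
$$
\rho_g(S)=\int_0^\infty g(S(z))\,dz ,
$$
where $g$ is non-decreasing, $g=1$ on $(1,\infty)$, and $0\le g(x)\le Lx$ for some $L$. They include VaR, CTE and $\mathrm{CVaR}_\lambda$. Such a measure is coherent exactly when $g$ is concave, see Föllmer and Schied [2016]. The least concave majorant of $g$ is denoted by $g^*$.

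Suppose now that a covariate $X\in\mathbb R^p$ is observed with $Y$, and that its range is cut into $m$ cells, such as windows, stations or tariff classes. Cell $j$ holds $N\ge3$ losses $Y_{j1},\dots,Y_{jN}$ with survival function $\bar F_j$, and all the losses are independent. With $n$ evenly spread observations and windows of side $h$, one has $m\asymp h^{-p}$ and $N\asymp nh^p$. Writing $S_j=\bar F_j/\beta$, the regression risk of cell $j$ is $\rho(S_j)$, and the **aggregated risk** is
$$
\Theta_\rho=\frac1m\sum_{j=1}^m\rho(S_j).
$$
This is the capital or premium per cell when each cell is charged for its own risk. Since $\rho$ is not linear, it differs from the risk of the pooled sample. We write $\Theta_a$ when $\rho=\mathrm{CTM}_a$.

The kernel estimators of Daouia et al. [2011] and El Methni et al. [2014] require $nh^p\beta\to\infty$. Smaller levels are reached by the method of Weissman [1978], which presumes a Pareto-type tail in a region where the window has no data. Throughout this paper,
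$$
N\beta\le1,
$$
so that a cell is expected to contain at most one exceedance.

Our first goal is to find the levels at which $\Theta_\rho$ can be estimated with no tail model and no smoothness in the covariate. Our second goal is to find what can still be guaranteed at smaller levels, and how this depends on the risk measure. The results concern the aggregate, and make no claim about the risk of a prescribed cell.

**Earlier work.** Bartl and Eckstein [2024] give optimal nonparametric estimators of the CTE from one sample. Lam and Mottet [2017] bound tail quantities under a shape constraint, and Daouia, Padoan and Stupfler [2021] pool several samples under a heavy-tail model. Van den Brink and Können [2011] check extrapolations by combining many short records.

Several of our tools come from other areas.

- The gain of a logarithm by polynomial approximation is known for unseen species: see Good and Toulmin [1956] and Orlitsky et al. [2016].
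- The closest predecessors of Theorem 1 are Jiao et al. [2018], who treat the same kink for the $L_1$ distance, and Tian et al. [2017] and Vinayak et al. [2019], who study populations of Bernoulli parameters. Its lower bound follows the method of Lepski et al. [1999].
- Raskhodnikova et al. [2009] and Valiant [2011] use the fact that rare collisions reveal only a few moments.
- The closest predecessor of Theorem 2 is Lee and Barber [2021]. They use pairs of observations to decide when distribution-free intervals for a bounded regression function can shrink.
- The concave majorant $g^*$ appears in worst-case risk aggregation, see Wang et al. [2015]. Concavity of distortion risk measures under mixing is studied by Wang et al. [2020].

To our knowledge, the three main conclusions are new: the common estimation threshold for continuous tail risk measures, the exact limit of honest intervals between successive transitions, and the statistical characterisation of coherence.

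## 2 Estimators and asymptotic results

Asymptotic statements refer to $m\to\infty$ and $\beta\to0$, with $N$ depending on $m$ in any way. Proofs are given in Section 5.

**Assumptions.** Fix $b>0$ and $B>0$. The condition on the losses is

**(M)** $\quad m^{-1}\sum_{j}\mathrm{CTM}_b(S_j)\le B$.

Some bound of this kind is needed even to estimate a mean, see Bahadur and Savage [1956]. Condition (M) does not prescribe the shape of any tail, nor any similarity between cells.

Let $\mathcal S$ be the set of non-increasing right-continuous functions $S:(0,\infty)\to[0,\infty)$ that vanish at infinity. A tail risk measure is a measurable function $\rho\ge0$ on $\{S\in\mathcal S:\mathrm{CTM}_b(S)<\infty\}$ with two properties.

**(R.1)** $\rho(S)$ depends only on $\min(S,2)$, and $\rho\le C(1+\mathrm{CTM}_b^{\sigma})$ for some $C$ and some $\sigma\in(0,1)$.

**(R.2)** The limits $\rho_\pm(S)=\lim_{\epsilon\downarrow0}\rho((1\pm\epsilon)S)$ exist. If $S^{(k)}\to S$ at the continuity points of $S$ and $\sup_k\mathrm{CTM}_b(S^{(k)})<\infty$, then
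$$
\rho_-(S)\le\liminf\rho(S^{(k)})\le\limsup\rho(S^{(k)})\le\rho_+(S).
$$

We call $\rho$ continuous if $\rho_-=\rho_+$. Since $\min(S(z),1)\le z^{-b}\mathrm{CTM}_b(S)$, dominated convergence shows that $\mathrm{CTM}_a$ (for $b>a$) and CTV (for $b>2$) are continuous tail risk measures. For $b>1$, every $\rho_g$ satisfies (R.1) and (R.2), with $\rho_\pm$ given by the right and left limits $g_\pm$ of $g$.

**Estimator of $\Theta_a$.** For $a<b$, set
$$
\ell=\min(N,\log m),\qquad \kappa=\min(1/2,\,1-a/b),\qquad d=\lfloor\kappa\ell/4\rfloor .
$$
Let $Y_{j(1)}\ge\dots\ge Y_{j(N)}$ be the ordered losses of cell $j$, and let $Y_{j(N+1)}=0$. The estimator is
$$
\hat\Theta_a=\frac1m\sum_{j=1}^m\sum_{k=1}^N\psi(k)\big(Y_{j(k)}^a-Y_{j(k+1)}^a\big).
$$
If $\beta Nd\le1$, take $\psi=0$. Otherwise the weights are built as follows.

- Put $M=\lceil N/2\rceil$, $\Delta=6d/N$, $f(u)=(1-u/\beta)_+(1-u)^{-M}$ and $G(t)=f(\Delta\sin^2(t/2))$.
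- Let $J$ be Jackson's kernel. It is an even nonnegative trigonometric polynomial of degree at most $d$, with integral one and $J(t)\le Cd(1+d|t|)^{-4}$ on $[-\pi,\pi]$.
- Define the polynomial $R(u)=\sum_{l\le d}R_lu^l$ by $R(\Delta\sin^2(t/2))=1+J*G(t)-J*G(0)$.

With $(k)_l=k(k-1)\cdots(k-l+1)$, set
$$
\psi(k)=1-\sum_{l=0}^dR_l\,\frac{(k)_l\,(N-k)_M}{(N)_{l+M}} .
$$

Let $\mathcal R(\rho)=\inf_{\hat\Theta}\sup\mathbb E|\hat\Theta-\Theta_\rho|$, where the supremum is over all configurations $(F_1,\dots,F_m)$ satisfying (M).

**Theorem 1.** *Let $H=\beta N\min(N,\log m)$.*

*(i) Let $0<a<b$. There are positive constants $c,C,m_0$, depending only on $a/b$, such that for all $m\ge m_0$, $N\ge3$ and $\beta\le1/N$,*
$$
cB^{a/b}\min(1,H^{-1/2})\le\mathcal R(\mathrm{CTM}_a)\le CB^{a/b}\min(1,H^{-1/2}).
$$
*The upper bound is attained by $\hat\Theta_a$.*

*(ii) For every nonconstant continuous tail risk measure, $\mathcal R(\rho)\to0$ if and only if $H\to\infty$.*

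**Conditions on the sequences.** Return periods $1/\beta$ that are small compared with both $N\log m$ and $N^2$ are thus within reach without a tail model. The limit $N^2$ holds however many cells are observed. Part (ii) covers CTV. It does not cover VaR, which is discontinuous, but it covers the average of VaR over the levels in $[(1-\eta)\beta,\beta]$ for any fixed $\eta\in(0,1)$.

**Confidence interval for $\Theta_\rho$.** When $H\to0$, a valid confidence interval may still be short at particular configurations. Fix $\tau\in(0,1)$. An interval $[L,U]$ is *honest* if it covers $\Theta_\rho$ with probability at least $1-\tau$ under every configuration satisfying (M).

Fix an integer $r$ with $1\le r\le N$, and set
$$
\nu_r=\beta Nm^{1/r},\qquad v=(1+r/\nu_r)^r-1,\qquad\tau'=\min(\tau,\sqrt v).
$$
For $\mathbf z=(z_1,\dots,z_l)$ with $l\le r$, define
$$
\mu(\mathbf z)=\frac1m\sum_j\prod_{s=1}^lS_j(z_s),\qquad
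\hat\mu(\mathbf z)=\frac1{m\beta^l(N)_l}\sum_j\ \sum_{i_1,\dots,i_l\text{ distinct}}\ \prod_{s=1}^l\mathbb I\{Y_{ji_s}>z_s\}.
$$
Let $\mathbf z^\circ$ be the $r$-tuple whose entries all equal $\min_s z_s$. Enumerate the tuples of at most $r$ positive rationals as $\mathbf z_1,\mathbf z_2,\dots$ Let $\mathcal C$ be the set of configurations that satisfy (M) and
$$
|\hat\mu(\mathbf z_k)-\mu(\mathbf z_k)|\le\big(1+\mu(\mathbf z_k^\circ)\big)\sqrt{2^kv/\tau'},\qquad k=1,\dots,m. \tag{1}
$$
Let $\hat L_r$ and $\hat U_r$ be the infimum and the supremum of $\Theta_\rho$ over $\mathcal C$, both set to zero if $\mathcal C$ is empty. This construction shows what is attainable, and we do not study its computation. An explicit bound is given in Section 4.

**Populations of tails.** To measure length, we model the differences between cells that their own records cannot reveal. A *population* $\Pi$ is the law of a random $S\in\mathcal S$ such that

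- $S$ is non-random on some interval $(0,z_0]$;
- its mean $\bar S$ satisfies $\bar S(0+)=\infty$ and $\mathrm{CTM}_b(\bar S)<B$.

Sampling from $\Pi$ means drawing $m$ independent copies of $S$ and giving the cells the survival functions $\min(1,\beta S)$. The cells then differ only at levels of order $\beta$ or smaller.

Let $\mathcal M_r(\Pi)$ be the set of populations that have the same moments $\mathbb E[S(z_1)\cdots S(z_l)]$ as $\Pi$, for all $l\le r$ and all $z_1,\dots,z_l>0$. Put
$$
\theta_r^-=\inf_{\Pi'\in\mathcal M_r(\Pi)}\mathbb E_{\Pi'}\rho_-(S),\qquad
\theta_r^+=\sup_{\Pi'\in\mathcal M_r(\Pi)}\mathbb E_{\Pi'}\rho_+(S).
$$

**Theorem 2.** *Suppose (R.1) and (R.2) hold.*

*(i) The interval $[\hat L_r,\hat U_r]$ is honest for all $m$, $N\ge r$ and $\beta$.*

*Let the cells be sampled from a population $\Pi$, and let $\epsilon>0$.*

*(ii) If $\nu_r\to\infty$, then $[\hat L_r,\hat U_r]\subset[\theta_r^--\epsilon,\theta_r^++\epsilon]$ with probability tending to one.*

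*(iii) If $\nu_{r+1}\to0$, every honest interval $[L,U]$ satisfies*
$$
\liminf\mathbb P(L\le\theta_r^-+\epsilon)\ge1-\tau,\qquad\liminf\mathbb P(U\ge\theta_r^+-\epsilon)\ge1-\tau .
$$

*If both conditions hold, that is, if $Nm^{1/(r+1)}\ll1/\beta\ll Nm^{1/r}$, then $(\hat L_r,\hat U_r)\to(\theta_r^-,\theta_r^+)$ in probability.*

**Conditions on the sequences.** The number of cells with $r$ exceedances is of order $\nu_r^r$. For windows of side $h$,
$$
\nu_r\asymp nh^{p(1-1/r)}\beta .
$$
The conditions $\nu_r\to\infty$ therefore run from the pooled condition $n\beta\to\infty$, at $r=1$, towards the kernel condition $nh^p\beta\to\infty$.

In the most extreme range, $r=1$, the moment problem has an explicit solution.

**Corollary 1.** *Let $b>1$ and $\rho=\rho_g$. For every population,*
$$
[\theta_1^-,\theta_1^+]=[0,\rho_{g^*}(\bar S)].
$$
*Suppose moreover that $N\sqrt m\ll1/\beta\ll Nm$ and that the cells are Pareto, $S(z)=z^{-1/\gamma}$, with $b\gamma<1$ and $B>1/(1-b\gamma)$. Then there is an honest upper bound converging in probability to $\Theta_\rho$ if and only if $\rho_g$ is coherent.*

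The next result shows when the interval shrinks to a point, and that each transition really occurs. Its first assertion is a version of an identifiability result of Vandermeulen and Scott [2019].

**Corollary 2.** *(i) If $\Pi$ has at most $s$ atoms, then $\mathcal M_{2s}(\Pi)=\{\Pi\}$. If in addition $\rho_-=\rho_+$ at these atoms, $N\ge2s$ and $\nu_{2s}\to\infty$, then $\hat U_{2s}-\hat L_{2s}\to0$ in probability.*

*(ii) Let $b>1$ and $\rho=\mathrm{CTE}$. For every $r\ge1$ there is a population with $\theta_r^-<\theta_r^+$ and $\theta_{r+1}^-=\theta_{r+1}^+$.*

## 3 Illustration on Pareto cells

Take the Pareto cells of Corollary 1, with $b>\max(a,2)$. For $N\sqrt m\ll1/\beta\ll Nm$, the best honest upper bounds have the following limits, in units of the true VaR.

| Risk measure | True value | Limit $\theta_1^+$ of the best upper bound |
|---|---|---|
| VaR | $1$ | $\dfrac1{1-\gamma}$ |
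| $\mathrm{CVaR}_\lambda$ | $\lambda+\dfrac{1-\lambda}{1-\gamma}$ | $\dfrac1{1-\gamma}$ |
| $\mathrm{CTM}_a$ | $\dfrac1{1-a\gamma}$ | $\dfrac1{1-a\gamma}$ |
| CTV | $\dfrac{\gamma^2}{(1-\gamma)^2(1-2\gamma)}$ | $\dfrac1{4(1-2\gamma)}\Big(\dfrac2{1-\gamma}\Big)^{2\gamma}$ |

For $\gamma=1/4$, the bound on VaR exceeds the truth by one third. The bound on CTV is $0.82$ for a true value of $0.22$. Among these measures, only the tail moments are bounded without loss. In this range, guaranteeing the aggregated VaR requires as much capital as the aggregated CTE. By Corollary 2, all the gaps close when $1/\beta\ll N\sqrt m$.

## 4 Extrapolation: a Weissman type bound

For tail moments, the first-order bound has an explicit form, which also allows each cell its own scale and tail index. Let $\hat q_1,\dots,\hat q_m\ge0$ be estimates of the Values-at-Risk, computed from independent data. Set
$$
\hat U^W=\frac1m\sum_{j=1}^m\Big\{\hat q_j^{\,a}+\frac1{N\beta}\sum_{i=1}^N(Y_{ji}^a-\hat q_j^{\,a})_+\Big\}+\Big(\frac4\tau\Big)^{1-\kappa}\frac{B^{a/b}}{(mN\beta)^\kappa}.
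$$
This evaluates the objective of Rockafellar and Uryasev [2000] out of sample, as is done in stochastic programming by Mak et al. [1999].

Given a second sample $(Y'_{ji})$ of the same size, Weissman's choice is
$$
\hat q_j=Y'_{j(k+1)}\big(k/(N\beta)\big)^{\hat\gamma_j},
$$
where $\hat\gamma_j$ is the estimator of Hill [1975] based on the $k$ largest log-excesses of cell $j$. With $Q_j(u)=\inf\{y:\bar F_j(y)\le u\}$, its accuracy is controlled by the following condition.

**(H)** There are fixed $A,\delta>0$ and $u_0\in(0,1)$, scales $c_j>0$, and indices $\gamma_j$ in a fixed compact subset of $(0,\infty)$, such that for some $\omega=\omega_m\ge0$,
$$
|\log Q_j(u)-\log(c_ju^{-\gamma_j})|\le Au^\delta+\omega\log(1/u),\qquad 0<u\le u_0 .
$$

The term in $\omega$ allows the scale and the index to vary within a window. It is $O(h)$ when the log-scale and the index are Lipschitz functions of the covariate.

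**Theorem 3.** *Let $0<a<b$.*

*(i) For any $\hat q_j$ independent of the sample, $[0,\hat U^W]$ is honest for $\Theta_a$.*

*(ii) Suppose (M) and (H) hold, where $B$ may depend on $m$, and use Weissman's choice. With $\Lambda=\log(1/\beta)$, if*
$$
\Lambda\Big\{\sqrt{\frac{\log m}k}+\Big(\frac kN\Big)^\delta+\omega\Lambda\Big\}\to0\quad\text{and}\quad\frac{B^{a/b}}{(mN\beta)^\kappa\,\Theta_a}\to0,
$$
*then $\hat U^W/\Theta_a\to1$ in probability.*

The heavy-tail model is used only to make the bound tight. If the model is wrong, the bound remains valid.

## 5 Proofs

We use the classical polynomial inequalities of Bernstein and Chebyshev, see DeVore and Lorentz [1993]. In particular, if $P$ has degree at most $d$ and $|P|\le1$ on $[0,1]$, then
$$
|P(\zeta)|\le(4\zeta)^d\ \ (\zeta\ge1),\qquad |P(\zeta)|\le6^d\ \ (|\zeta|=1),\qquad |P(\zeta)|\le e^{2d\sqrt{|\zeta|}}\ \ (\zeta\in\mathbb C). \tag{2}
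$$
We also use the inequality of von Bahr and Esseen [1965]: $\mathbb E|\sum\xi_i|^q\le2\sum\mathbb E|\xi_i|^q$ for independent centred variables and $1\le q\le2$. Throughout, $\phi(u)=\min(1,u/\beta)$ and $q=1/(1-\kappa)=\min(2,b/a)$.

### 5.1 Preliminary results

**Lemma 1.** *Let $N\beta\le1$, $d\le N/8$ and $\varepsilon:=(\beta Nd)^{-1/2}<1$. The weights built in Section 2 from this $d$ satisfy, with an absolute constant $C$,*
$$
\psi(0)=0,\qquad|\psi|\le C7^d,\qquad|\mathbb E\psi(\mathrm{Bin}(N,u))-\phi(u)|\le C\varepsilon\,\phi(u)\quad(0\le u\le1).
$$

*Proof.* Define $s\in(0,\pi/2)$ by $\Delta\sin^2(s/2)=\beta$, so that $ds\asymp1/\varepsilon$. Since $M\le1/\beta$, we have $|f^{(i)}|\le C\beta^{-i}$ on $[0,\beta)$ for $0\le i\le3$. Hence $G$ is continuous, vanishes on $[-\pi,\pi]\setminus(-s,s)$, and satisfies $|G^{(i)}|\le Cs^{-i}$ on $(-s,s)$.

Put $D=J*G-G$. Since $\int|t|J(t)dt\le C/d$, we have $|D|\le C\varepsilon$. The distribution $G''$ is the sum of a function $G_2$ and two point masses of size $O(1/s)$ at $\pm s$. For $|t|\le s/2$ and $|t'|\le\pi$,
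$$
|G_2(t-t')-G_2(t)|\le C|t'|/s^3 .
$$
This follows from the bound on $G'''$ if $|t'|<s/2$, and from the bound on $G_2$ otherwise. Thus, for $|t|\le s/2$,
$$
|D''(t)|\le\frac C{ds^3}+\frac{Cd}{s(ds)^4}\le\frac{C\varepsilon}{s^2}.
$$
As $D$ is even, $|D(t)-D(0)|\le C\varepsilon\min(1,t^2/s^2)$ on $[-\pi,\pi]$. In the variable $u=\Delta\sin^2(t/2)$, this reads $|R-f|\le C\varepsilon\phi$ on $[0,\Delta]$. In particular, $|R|\le C$ there.

The factorial moments of the binomial law give
$$
\mathbb E\psi(\mathrm{Bin}(N,u))=1-(1-u)^MR(u).
$$
Since $\phi(u)=1-(1-u)^Mf(u)$, the last claim holds on $[0,\Delta]$. For $u=\zeta\Delta$ with $\zeta>1$, we have $\phi(u)=1$, and (2) yields
$$
(1-u)^M|R(u)|\le Ce^{-3d\zeta}(4\zeta)^d\le Ce^{-d}\le C\varepsilon .
$$

Next, $\psi(0)=1-R(0)=0$. By (2) and Cauchy's inequality, $|R_l|\le C6^d\Delta^{-l}$. For $k\ge l$,
$$
\Delta^{-l}\frac{(k)_l(N-k)_M}{(N)_{l+M}}\le\Big(\frac k{6d}\Big)^le^{-(k-l)/2}\le1,
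$$
because $k^le^{-k/2}\le(2l/e)^l$ and $l\le d$. Therefore $|\psi|\le1+C(d+1)6^d\le C7^d$. ∎

For lower bounds, put $\Delta'=\ell/N$ and $d'=\lceil15\ell\rceil$. Let $E(\varphi)$ be the error of best uniform approximation of $\varphi$ on $[0,\Delta']$ by polynomials of degree at most $d'$.

**Lemma 2.** *Let $m\ge2$. Give $m'$ cells the laws $(1-u_j)F_0+u_j\delta_z$, with $u_j\in[0,\Delta']$, and give the other cells zero loss. Suppose that all these configurations satisfy (M), and that each of the first $m'$ cells has risk $\varphi(u_j)$, with $\varphi$ continuous. Then*
$$
\mathcal R(\rho)\ge\frac{m'}{2m}E(\varphi)-\frac{\|\varphi\|_\infty}{\sqrt m}.
$$

*Proof.* By the Hahn–Banach theorem, there are probability measures $\pi_0,\pi_1$ on $[0,\Delta']$ with the same first $d'$ moments and with $\int\varphi\,d(\pi_1-\pi_0)=2E(\varphi)$. Draw the $u_j$ independently from $\pi_i$.

The data of a cell can be generated from a $\mathrm{Bin}(N,u_j)$ variable without knowing $u_j$. Expanding the binomial probabilities in powers of $u$, the two mixed binomial laws are at total variation distance at most
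$$
\sum_{l>d'}2^l\binom Nl\Delta'^{\,l}\le\sum_{l>d'}(2e\ell/l)^l\le e^{-d'} .
$$
The first sum vanishes if $\ell=N$, and $e^{-d'}\le m^{-15}$ if $\ell=\log m$. The two laws of the full data are therefore at distance at most $1/2$.

The prior means $\theta_0,\theta_1$ of $\Theta_\rho$ differ by $2E(\varphi)m'/m$. Hence any estimator satisfies
$$
\mathbb E_0|\hat\Theta-\theta_0|+\mathbb E_1|\hat\Theta-\theta_1|\ge E(\varphi)m'/m .
$$
The result follows from $\mathbb E_i|\Theta_\rho-\theta_i|\le\|\varphi\|_\infty/\sqrt m$. ∎

Given a population with mean $\bar S$, call a random $S'\in\mathcal S$ *subordinate* if $\bar S-\mathbb ES'\in\mathcal S$.

**Lemma 3.** *Let $\Pi$ be a population.*

*(i) Every subordinate $S'$ satisfies $\theta_1^-\le\mathbb E\rho_-(S')\le\mathbb E\rho_+(S')\le\theta_1^+$.*

*(ii) Let $S^{(k)}$ be random elements of $\mathcal S$ with $\mathbb E\,\mathrm{CTM}_b(S^{(k)})\le B$. Suppose that their moments of order at most $r$ at rational points converge to those of $\Pi$. Then every limit point of $\mathbb E\rho(S^{(k)})$ lies in $[\theta_r^-,\theta_r^+]$.*

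*Proof.* We start with a general fact. Suppose that $\mathbb E\,\mathrm{CTM}_b(S^{(k)})\le B$ and that the values of $S^{(k)}$ at the positive rationals converge jointly in distribution. Let $S'$ be the right-continuous regularisation of the limit. Then
$$
\mathbb E\rho_-(S')\le\liminf\mathbb E\rho(S^{(k)})\le\limsup\mathbb E\rho(S^{(k)})\le\mathbb E\rho_+(S'). \tag{3}
$$
Indeed, along subsequences, the tight variable $\mathrm{CTM}_b(S^{(k)})$ converges jointly with these values. By Skorokhod's theorem, the convergence may be taken almost sure. Then (R.2) applies pathwise, (R.1) gives uniform integrability, and Fatou's lemma gives (3).

(i) We approximate $S'$ by populations with mean $\bar S$. Let $z_1=1/k$, and choose $K$ with $\mathbb P(S'(z_1)>K)\le1/k$. Let $\Omega$ be an independent event of probability $1/k$, and put $I=\mathbb I\{S'(z_1)\le K\}\,\mathbb I_{\Omega^c}$. On $[z_1,\infty)$, define
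$$
\tilde S=IS'+k\,\mathbb I_\Omega\,\big(\bar S-\mathbb E[IS']\big).
$$
This function is non-increasing because $S'$ is subordinate. It has mean $\bar S$ and is strictly smaller than some constant $K'$.

For $z<z_1$, put $\tilde S(z)=\chi(\bar S(z))$. Here $\chi$ is affine on $[\bar S(z_1),K']$, with end values $\tilde S(z_1)$ and $K'$, and is the identity beyond $K'$. Then $\tilde S\in\mathcal S$ and $\mathbb E\tilde S=\bar S$ everywhere. Moreover $\tilde S$ is non-random near zero, since $\bar S(0+)=\infty$.

The law of $\tilde S$ is thus in $\mathcal M_1(\Pi)$, and $\mathbb E\,\mathrm{CTM}_b(\tilde S)\le\mathrm{CTM}_b(\bar S)<B$ by Jensen's inequality. With probability at least $1-2/k$, we have $\tilde S=S'$ on $[1/k,\infty)$. Letting $k\to\infty$ in (3) gives
$$
\mathbb E\rho_-(S')\le\theta_1^+,\qquad\mathbb E\rho_+(S')\ge\theta_1^-
$$
for every subordinate $S'$.

Apply the first inequality to the tail equal to $(1+\epsilon)S'$ with probability $1/(1+\epsilon)$ and to zero otherwise. Apply the second to $(1-\epsilon)S'$. Both tails are subordinate. As $\epsilon\downarrow0$,
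$$
\rho_-((1+\epsilon)S')\to\rho_+(S'),\qquad\rho_+((1-\epsilon)S')\to\rho_-(S'),
$$
and dominated convergence proves (i).

(ii) The convergence of first moments gives tightness. We may therefore pass to a subsequence to which (3) applies, with limit $S'$.

If $r=1$, Fatou's lemma for the values and the increments of $S^{(k)}$ shows that $S'$ is subordinate, and (i) concludes.

If $r\ge2$, take a rational $z<z_0$. The first two moments show that $S^{(k)}(z)\to\bar S(z)$ in probability. As $\mathbb E[S^{(k)}(z)^r]\to\bar S(z)^r$, the variables $1+S^{(k)}(z)^r$ are uniformly integrable. They dominate every product of at most $r$ values at points larger than $z$. All moments of order at most $r$ therefore pass to the limit, first at rational points, and then everywhere by right continuity. The law of $S'$ belongs to $\mathcal M_r(\Pi)$, and (3) concludes. ∎

### 5.2 Proof of Theorem 1

**Upper bound in (i).** Jensen's inequality gives $\Theta_a\le B^{a/b}$. If $\beta Nd\le1$, then $H\le8/\kappa$, and the zero estimator satisfies the bound.

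Otherwise $d\asymp\ell$ and $H\ge1$. The contribution of cell $j$ is
$$
\Psi_j=\int_0^\infty\psi(\#\{i:Y_{ji}>z\})\,d(z^a).
$$
By Lemma 1,
$$
|\mathbb E\Psi_j-\mathrm{CTM}_a(S_j)|\le C\varepsilon\,\mathrm{CTM}_a(S_j),\qquad|\Psi_j|\le C7^dY_{j(1)}^a. \tag{4}
$$
The bias of $\hat\Theta_a$ is thus at most $CH^{-1/2}B^{a/b}$. Since $N\beta\le1$,
$$
\mathbb EY_{j(1)}^b\le\int_0^\infty\min(1,N\bar F_j(z))\,d(z^b)\le\mathrm{CTM}_b(S_j).
$$
The inequalities of von Bahr–Esseen and Jensen now give
$$
\mathbb E|\hat\Theta_a-\mathbb E\hat\Theta_a|\le C7^dm^{-\kappa}B^{a/b}\le Cm^{-\kappa/2}B^{a/b}.
$$
This is at most $CH^{-1/2}B^{a/b}$, because $H\le\log m$.

**Lower bound in (i).** Apply Lemma 2 with $F_0=\delta_0$, $z=B^{1/b}$ and $m'=m$, so that $\varphi=B^{a/b}\phi$. As $H\le\log m$, it suffices to show that $E(\phi)\ge c\min(1,H^{-1/2})$.

Put $\Phi(t)=\phi(\Delta'\sin^2(t/2))$, and define $s\in(0,\pi/2)$ by $\Delta'\sin^2(s/2)=\beta$. Then $d's\asymp\sqrt H$. In the variable $t$, the best approximant is a trigonometric polynomial $T$ of degree at most $d'$, with $\|T\|_\infty\le2$.

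If $d's\le1/4$, Bernstein's inequality gives $|T(s)-T(0)|\le1/2$. Since $\Phi(s)-\Phi(0)=1$, we get $E(\phi)\ge1/4$.

If $d's>1/4$, let $J$ be Jackson's kernel of degree at most $d'$. Since $\|\Phi'\|_\infty\le C/s$,
$$
\|(J*\Phi)'\|_\infty\le C/s,\qquad\|T-J*\Phi\|_\infty\le2\|\Phi-J*\Phi\|_\infty\le C/(d's).
$$
Bernstein's inequality gives $\|T''\|_\infty\le Cd'/s$. For $0<t\le s/2$,
$$
|\Phi(s+t)-2\Phi(s)+\Phi(s-t)|=1-\Phi(s-t)\ge ct/s .
$$
Comparing with the second difference of $T$ yields $4E(\phi)\ge ct/s-Ct^2d'/s$. Taking $t=c'/d'$ with $c'\le1/8$ small enough gives $E(\phi)\ge c/(d's)$.

**Sufficiency in (ii).** Let $H\to\infty$, so that $\ell\to\infty$. The set $\mathcal K$ of non-increasing right-continuous functions from $(0,\infty)$ to $[0,2]$ is compact for local $L^1$ convergence.

For $t\ge1$, $\rho$ is continuous on the closed subset $\{\mathrm{CTM}_b\le t\}$. Extend it continuously to $\mathcal K$, with values in $[0,C(1+t^\sigma)]$. The functionals $f_z(S)=\int_0^z\min(S,2)$ separate the points of $\mathcal K$. By the Stone–Weierstrass theorem, a polynomial $P$ in finitely many of them approximates the extension within $\eta$. Under (M),
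$$
\Big|\Theta_\rho-\frac1m\sum_jP(S_j)\Big|\le\eta+CBt^{\sigma-1}.
$$

Now $f_z(S_j)$ is twice the CTE of $\min(Y_{j1},z)$ at level $2\beta$. Let $k\ge2$ be at least the degree of $P$, and form $k$ disjoint blocks of size $\lfloor N/k\rfloor$ in each cell. On each block, estimate $f_z(S_j)$ with the weights of Lemma 1, at level $2\beta$ and with $d=\lfloor\ell/(16k)\rfloor$. Estimate each monomial by a product over distinct blocks.

By (4) and independence, each product has bias $O(H^{-1/2})$. Each is bounded by $C7^{dk}\le Cm^{1/8}$, so its average over the cells has variance tending to zero. Hence $\limsup\mathcal R(\rho)\le\eta+CBt^{\sigma-1}$. Let $\eta\to0$ and $t\to\infty$.

**Necessity in (ii).** Every tail is a limit from below of finite sums of steps $w\mathbb I_{(0,z)}$, so $\rho$ is not constant on such sums. Adding the steps one at a time, we find such a sum $S_0$ and a point $z$ for which
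$$
\varphi_0(w)=\rho(S_0+w\mathbb I_{(0,z)})
$$
is not constant. By (R.1), $\varphi_0$ is constant on $[2,\infty)$.

Apply Lemma 2 with $\bar F_0=\beta S_0$. All the laws are supported in a fixed bounded interval, so (M) holds with $m'/m$ tending to a positive constant. The functions $\varphi$ are uniformly bounded, and $\varphi(\beta w)\to\varphi_0(w)$ for each $w$.

Suppose that $\mathcal R(\rho)\to0$ while $H$ stays bounded along a subsequence. Then $E(\varphi)\to0$. In the variable $w=u/\beta$, the best approximants are uniformly bounded on $[0,W]$, where
$$
W=\Delta'/\beta=\ell^2/H\ge\max(3,cd'^2).
$$
By (2), they are bounded by $Ce^{C\sqrt{|w|}}$ on $\mathbb C$. Montel's theorem gives an entire function equal to $\varphi_0$ on $[0,3]$. It is constant on $[2,3]$ but not on $[0,2]$, which is impossible. ∎

### 5.3 Proof of Theorem 2

(i) Fix $\mathbf z$ of length $l\le r$, with smallest entry $z$. Two independent uniform $l$-tuples of distinct indices share exactly $i$ indices with probability at most $\binom li(l/N)^i$. The corresponding products of indicators are independent if $i=0$. Otherwise their covariance is at most $(\beta S_j(z))^{2l-i}$. Hence
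$$
\operatorname{Var}\hat\mu(\mathbf z)\le\sum_{i=1}^l\binom ri\Big(\frac r{N\beta}\Big)^i\frac1{m^2}\sum_jS_j(z)^{2l-i}.
$$
Since $2-i/r\ge1$,
$$
\sum_jS_j(z)^{2l-i}\le\sum_j\big(1+S_j(z)^r\big)^{2-i/r}\le\big\{m(1+\mu(\mathbf z^\circ))\big\}^{2-i/r}.
$$
It follows that
$$
\operatorname{Var}\hat\mu(\mathbf z)\le v\,(1+\mu(\mathbf z^\circ))^2. \tag{5}
$$
By Chebyshev's inequality, a configuration satisfying (M) belongs to $\mathcal C$ with probability at least $1-\tau'$. The endpoints are measurable, since they depend on finitely many statistics that take finitely many values.

(ii) Here $v\to0$, $\tau'\to0$ and $v/\tau'\to0$. Since $\mathbb E\,\mathrm{CTM}_b(S)\le\mathrm{CTM}_b(\bar S)<B$, the sampled configuration satisfies (M) with probability tending to one. Hence $\mathcal C$ is nonempty with probability tending to one. The law of large numbers and (5) show that each $\hat\mu(\mathbf z)$ converges in probability to the corresponding moment $\mu_\Pi(\mathbf z)$ of $\Pi$.

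Apply Lemma 3(ii) to the tail of a uniformly chosen cell. It gives $k_0$ and $\eta>0$ with the following property: if a configuration satisfies (M) and $|\mu(\mathbf z_k)-\mu_\Pi(\mathbf z_k)|\le\eta$ for all $k\le k_0$, then $\Theta_\rho\in[\theta_r^--\epsilon,\theta_r^++\epsilon]$.

For large $m$ and $k\le k_0$, the constraint (1) at $\mathbf z_k^\circ$ gives
$$
1+\mu(\mathbf z_k^\circ)\le2\big(1+\hat\mu(\mathbf z_k^\circ)\big)
$$
throughout $\mathcal C$. The constraint at $\mathbf z_k$ then gives $\sup_{\mathcal C}|\mu(\mathbf z_k)-\mu_\Pi(\mathbf z_k)|\to0$ in probability. This proves (ii).

(iii) Let $\Pi'\in\mathcal M_r(\Pi)$. Choose $z_0$ such that both populations equal $\bar S$ on $(0,z_0]$, with $K=\bar S(z_0)>0$. For large $m$, the two sampling schemes have three things in common.

- The number of losses above $z_0$ in a cell is $\mathrm{Bin}(N,\beta K)$, independently of $S$.
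- The other losses have the same non-random law.
- Given $l\le r$ exceedances, their joint survival function is $\mathbb E[S(z_1)\cdots S(z_l)]/K^l$.

The two laws of the data are therefore at total variation distance at most
$$
m\binom N{r+1}(\beta K)^{r+1}\le(K\nu_{r+1})^{r+1}\to0 .
$$

Now multiply the tails drawn from $\Pi'$ by $1+\epsilon_m$, with $\epsilon_m=(mN)^{-2}$. In the quantile representation of a loss, this replaces a uniform variable $V$ by $V/(1+\epsilon_m)$. The law of the data thus changes by at most $mN\epsilon_m\to0$.

Under this last scheme, (M) holds with probability tending to one. By dominated convergence and the law of large numbers, $\Theta_\rho\to\mathbb E_{\Pi'}\rho_+$ in probability. Honesty gives $U\ge\mathbb E_{\Pi'}\rho_+-\epsilon/2$ with probability at least $1-\tau-o(1)$. The same then holds under $\Pi$. It remains to choose $\Pi'$ within $\epsilon/2$ of the supremum. The argument for $L$ uses the factor $1-\epsilon_m$.

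Finally, the coverage of $[\hat L_r,\hat U_r]$ is at least $1-\tau'$, which tends to one when $\nu_r\to\infty$. Part (iii) therefore applies to this interval with every $\tau>0$. Together with (ii), this proves the last assertion. ∎

### 5.4 Proofs of the corollaries and of the table

**Corollary 1.** The zero tail is subordinate, so $\theta_1^-=0$ by Lemma 3(i). The function $g^*$ is continuous and $g_+\le g^*$. Jensen's inequality gives $\theta_1^+\le\rho_{g^*}(\bar S)$.

For the converse, the set $\{g_+=g^*\}$ is closed and contains $0$ and $[1,\infty)$. On each complementary interval $(x_1,x_2)$, $g^*$ is affine. Let $\xi$ be uniform on $(0,1)$. Define $\chi(x)=x$ on $\{g_+=g^*\}$. For $x\in(x_1,x_2)$, define
$$
\chi(x)=\begin{cases}x_2&\text{if }\xi<(x-x_1)/(x_2-x_1),\\ x_1&\text{otherwise.}\end{cases}
$$
Then $\chi$ is non-decreasing and left-continuous, with $\chi(0+)=0$. It satisfies $\mathbb E\chi(x)=x$ and $\mathbb Eg_+(\chi(x))=g^*(x)$. The law of $\chi\circ\bar S$ is therefore in $\mathcal M_1(\Pi)$, and it attains $\rho_{g^*}(\bar S)$.

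For Pareto cells, Theorem 2 shows that a consistent honest upper bound exists exactly when $\rho_g(S)=\rho_{g^*}(S)$. This means that $g=g^*$ almost everywhere. Since $g$ is monotone and $g^*$ is continuous, it means that $g=g^*$. ∎

**Corollary 2.** (i) Let $S^1,\dots,S^s$ be the atoms. For rational $z_1,\dots,z_s$, the polynomial $\prod_t(S(z_t)-S^t(z_t))^2$ has mean zero under $\Pi$, and hence under any $\Pi'\in\mathcal M_{2s}(\Pi)$. Almost surely it vanishes for all these choices, so $\Pi'$ is carried by the same atoms. For suitable points $z_t$, the weight of $S^1$ is the mean of
$$
\prod_{t\ge2}\frac{S(z_t)-S^t(z_t)}{S^1(z_t)-S^t(z_t)},
$$
and the other weights are recovered in the same way. Thus $\Pi'=\Pi$, and Theorem 2(ii) gives the second assertion.

(ii) Fix $\gamma\in(0,1/b)$. For $w\in[0,2]$, let $S_w(z)$ equal $2(z/z_0)^{-1/\gamma}$ for $z<z_0$ and $w(z/z_0)^{-1/\gamma}$ for $z\ge z_0$. Take $z_0$ small enough that $\mathrm{CTM}_b(S_2)<B$.

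The function $w\mapsto\mathrm{CTE}(S_w)$ is affine on $[0,1]$ but not on $[1,2]$, so it is not a polynomial. There are therefore two laws on $[0,2]$ with the same first $r$ moments that give it different means. Among the laws with these moments, let $W$ maximise $\mathbb EW^{r+1}$, and let $\Pi$ be the law of $S_W$. Since $S_w$ is affine in $w$, we have $\theta_r^-<\theta_r^+$.

The first two moments force every member of $\mathcal M_{r+1}(\Pi)$ to satisfy the affine relations that define the family. Such a member is thus the law of some $S_{W'}$, with $W'\in[0,2]$ by monotonicity. The first $r+1$ moments of $W$ form a boundary point of the moment space, and a boundary point has a unique representing measure (Karlin and Studden [1966], Chapter II). Hence $\mathcal M_{r+1}(\Pi)=\{\Pi\}$. ∎

**The table of Section 3.** For VaR and $\mathrm{CVaR}_\lambda$, we have $g^*(x)=\min(x,1)$. The row for $\mathrm{CTM}_a$ follows from Jensen's inequality.

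For CTV, let $Z$ have survival function $\min(S,1)$. For every $c>0$,
$$
\mathrm{CTV}(S)\le\mathbb E(Z-c)^2\le c^2+\mathbb E[Z(Z-2c)_+]\le c^2+\int_{2c}^\infty2(z-c)S(z)\,dz .
$$
Take $2c=(2/(1-\gamma))^\gamma$, and average over a population with mean $z^{-1/\gamma}$. This gives $\theta_1^+\le c^2/(1-2\gamma)$.

Conversely, $(c\gamma)^{-1}y^{-1/\gamma}$ is a probability density on $(2c,\infty)$. If $y$ has this density, then $S'=(c/y)\mathbb I_{(0,y)}$ has mean $\max(z,2c)^{-1/\gamma}$ and is subordinate. Its CTV is $cy-c^2$, whose mean is $c^2/(1-2\gamma)$. Lemma 3(i) concludes. ∎

### 5.5 Proof of Theorem 3

Replacing $Y$ by $Y^a$ and $b$ by $b/a$, we may assume that $a=1$. Expectations are conditional on the $\hat q_j$.

(i) Write $Y_{ji}=Q_j(V_{ji})$, with independent uniform variables $V_{ji}$. Let $\hat T$ be the first term of $\hat U^W$. Let $\tilde T\le\hat T$ be obtained by multiplying each $(Y_{ji}-\hat q_j)_+$ by $\mathbb I\{V_{ji}\le\beta\}$. Since $\mathrm{CTE}(S_j)=\beta^{-1}\int_0^\beta Q_j$, we have $\mathbb E\tilde T\ge\Theta_1$.

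For $\xi\ge0$, one has $\mathbb E|\xi-\mathbb E\xi|^q\le2\mathbb E\xi^q$. The inequality of von Bahr and Esseen then gives
$$
\mathbb E|\tilde T-\mathbb E\tilde T|^q\le4(mN\beta)^{1-q}B^{q/b}. \tag{6}
$$
Markov's inequality proves (i).

(ii) Let $V'_{j1}\le\dots\le V'_{jN}$ be the ordered uniform variables of the second sample. By Rényi's representation,
$$
\bar E_j=k^{-1}\sum_{i\le k}\log(V'_{j,k+1}/V'_{ji})
$$
is the mean of $k$ independent standard exponential variables. By Chernoff's bounds and a union bound, with probability tending to one,
$$
\max_j\big\{|\bar E_j-1|+|\log(NV'_{j,k+1}/k)|\big\}\le C\sqrt{\log m/k}.
$$

Put $e_m=\sqrt{\log m/k}+(k/N)^\delta+\omega\Lambda$ and $q_j=Q_j(\beta)$. Both $\log(N/k)$ and $\log(k/(N\beta))$ lie in $[0,\Lambda]$. On the event above, (H) therefore gives, for all $j$,
$$
|\hat\gamma_j-\gamma_j|\le Ce_m,\qquad|\log(\hat q_j/q_j)|\le C\Lambda e_m\to0 .
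$$
Condition (H) also gives $Q_j(2\beta)/q_j=2^{-\gamma_j}(1+o(1))$ uniformly in $j$. For large $m$, it follows that $S_j\le2$ between $q_j$ and $\hat q_j$. Hence
$$
0\le\mathbb E\hat T-\Theta_1=\frac1m\sum_j\int_{q_j}^{\hat q_j}(1-S_j(z))\,dz\le\frac1m\sum_j|\hat q_j-q_j|=o(\Theta_1).
$$
Finally,
$$
\mathbb E|\hat T-\Theta_1|=\mathbb E(\hat T-\Theta_1)+2\mathbb E(\Theta_1-\hat T)_+\le o(\Theta_1)+2\mathbb E|\tilde T-\mathbb E\tilde T|,
$$
which is $o(\Theta_1)$ by (6). The second term of $\hat U^W$ is $o(\Theta_1)$ by assumption. ∎

## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1115–1122.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 299–303.

Bartl, D. and Eckstein, S. (2024). Optimal nonparametric estimation of the expected shortfall risk. arXiv:2405.00357.

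van den Brink, H. W. and Können, G. P. (2011). Estimating 10000-year return values from short time series. *Int. J. Climatol.* 31, 115–126.

Daouia, A., Gardes, L., Girard, S. and Lekina, A. (2011). Kernel estimators of extreme level curves. *Test* 20, 311–333.

Daouia, A., Padoan, S. A. and Stupfler, G. (2021). Optimal pooling and distributed inference for the tail index and extreme quantiles. arXiv:2111.03173.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

El Methni, J., Gardes, L. and Girard, S. (2014). Non-parametric estimation of extreme risk measures from conditional heavy-tailed distributions. *Scand. J. Statist.* 41, 988–1012. See also their *Nonparametric estimation of tail risk measures from heavy-tailed distributions*.

Föllmer, H. and Schied, A. (2016). *Stochastic Finance*, 4th edition. De Gruyter.

Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43, 45–63.

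Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Ann. Statist.* 3, 1163–1174.

Jiao, J., Han, Y. and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Trans. Inform. Theory* 64, 6672–6706.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems*. Interscience.

Lam, H. and Mottet, C. (2017). Tail analysis without parametric models: a worst-case perspective. *Oper. Res.* 65. arXiv:1507.03293.

Lee, Y. and Barber, R. F. (2021). Distribution-free inference for regression: discrete, continuous, and in between. arXiv:2105.14075.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

Mak, W.-K., Morton, D. P. and Wood, R. K. (1999). Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Oper. Res. Lett.* 24, 47–56.

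Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proc. Natl. Acad. Sci. USA* 113, 13283–13288.

Raskhodnikova, S., Ron, D., Shpilka, A. and Smith, A. (2009). Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.* 39, 813–842.

Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *J. Risk* 2, 21–41.

Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *Advances in Neural Information Processing Systems* 30.

Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM J. Comput.* 40, 1927–1968.

Vandermeulen, R. A. and Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. *Ann. Statist.* 47, 2704–2733.

Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *Proc. 36th International Conference on Machine Learning*.

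Wang, R., Bignozzi, V. and Tsanakas, A. (2015). How superadditive can a risk measure be? *SIAM J. Financial Math.* 6, 776–803.

Wang, R., Wei, Y. and Willmot, G. E. (2020). Characterization, robustness and aggregation of signed Choquet integrals. *Math. Oper. Res.* 45, 993–1015.

Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. *J. Amer. Statist. Assoc.* 73, 812–815.
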